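# Difference-of-convex scenario optimization: risk bounds for all local minimizers under random affine perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general theory of non-convex scenario optimization certifies a global minimizer through a complexity that may count inactive constraints and has no a priori bound. We lift these restrictions for programs on a compact convex subset of $\mathbb R^d$ whose cost and constraints are differences of continuous convex functions, after both are perturbed by a Gaussian affine term of size $\sigma$. The concave parts must be $G$-Lipschitz and may vary with the scenario. With confidence $1-\beta$ over scenarios and perturbation, *every local minimizer* violates the perturbed constraint with probability at most $\epsilon$ once the sample size is of order $\epsilon^{-1}[d\ln(2/\epsilon)+d\ln(1+dG/\sigma)+\ln(1/\beta)]$. An a posteriori version uses only the number of active constraints. The term $\ln(2/\epsilon)$ is not needed if all scenarios share their concave part. Min-max examples show that both $\ln(1/\epsilon)$ and $\ln(G/\sigma)$ are needed in general, and that Hölder-continuous gradients cannot replace the difference-of-convex structure. We also prove, without perturbation or non-degeneracy, a sharp *lower* bound on the risk of global minimizers in terms of active constraints, provided that a random constraint is active at any given point with probability zero.

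**Keywords** Scenario approach · Non-convex optimization · Local minimizers · Difference-of-convex functions · Smoothed analysis

**Mathematics Subject Classification** 90C15 · 90C26 · 90C31 · 68Q32

## 1 Introduction

Anyone who bases a design on observations wants to know how many to collect, and how far the result can be trusted. For convex designs, scenario theory answers both questions. The number of variables dictates the sample size, and the constraints that are active at the solution indicate its reliability. This paper asks to what extent these answers survive when the uncertain constraints are not convex and the solver only reaches a local minimizer.

### 1.1 Scenario programs and their risk

Let $\delta_1,\dots,\delta_N$ be independent *scenarios* drawn from an unknown probability $\mathbb P$. The robust scenario program is

$$\min_{x\in\mathcal X}\ c(x)\quad\text{subject to: } f(x,\delta_i)\le 0,\quad i=1,\dots,N. \tag{1}$$

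The *risk* of $x$ is $V(x)=\mathbb P\{f(x,\delta)>0\}$. We write $x^*$ for the global minimizer selected by a fixed order of preference. Its *complexity* $s^*$ is the size of a smallest sub-list of scenarios that yields $x^*$ again. The symbols $\Pr$ and $\mathbb E$ refer to the sample together with any auxiliary randomization. As in [12], measurability is taken for granted.

For convex programs in $d$ variables, $s^*\le d$. Calafiore and Campi [4] deduced that

$$\Pr\{V(x^*)>\epsilon\}\le\binom Nd(1-\epsilon)^{N-d}, \tag{2}$$

and Campi and Garatti [5] sharpened this to an exact binomial tail.

### 1.2 The results of [12] and [3], and what they leave open

Garatti and Campi [12] extended the wait-and-judge theory of [6] to degenerate, and hence to general non-convex, programs. They bound the probability that $V(x^*)$ exceeds a prescribed function of $s^*$. Calafiore [3] has since found the sharp form of this bound for optimization, which we shall use.

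Call a decision rule *ordered* if the sub-lists of any list can be ranked so that adding scenarios never lowers the rank, and leaves it unchanged exactly when the current decision satisfies all the added scenarios. For such a rule, $s^*$ is the size of a smallest sub-list whose decision satisfies all the omitted scenarios. Program (1) is ordered, and the two definitions of $s^*$ agree for it.

A *curve* is a nondecreasing function $\epsilon(\cdot):\{0,\dots,N\}\to(0,1]$ with $\epsilon(N)=1$. Let $U_{(1)}\le\dots\le U_{(N)}$ be the order statistics of $N$ independent uniform variables on $[0,1]$, and set

$$\Gamma=\Pr\{U_{(k+1)}>\epsilon(k)\text{ for some }k<N\}.$$

**Theorem 1** (Theorem 1 in [3]). *For every ordered rule and every curve, the risk of the decision exceeds $\epsilon(s^*)$ with probability at most $\Gamma$.*

The curve of [12, eq. (6)] has $\Gamma=\beta$, see [3, Sect. 3.2]. A curve that equals $\epsilon$ up to $k$, and $1$ afterwards, has $\Gamma=\sum_{j\le k}\binom Nj\epsilon^j(1-\epsilon)^{N-j}$.

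Three features of the convex theory are still missing.

- Applied to (1), these results concern the global minimizer, which is often out of computational reach.
- They give no sample size, because $s^*$ can be as large as $N$.
- They give no lower bound on the risk. The lower bounds of [11] require non-degeneracy, and fail without it [12, Sect. 1.4].

### 1.3 The role of inactive constraints

In a non-convex program, a constraint can be far from $x^*$ and still be indispensable, because it rules out a competing local minimizer. Each such constraint adds one unit to $s^*$. What matters statistically, however, is the *logarithm* of the number of competitors, and not the number of constraints used to remove them.

Even smooth programs can have infinitely many competitors, and then they may fail to generalize. We show that this is exceptional. After a small random affine perturbation, the expected number of candidates generated by a given group of constraints has an explicit bound.

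### 1.4 Contribution and organization

Section 2 contains the main result, Theorem 2. It concerns difference-of-convex (DC) programs with Lipschitz concave parts and a Gaussian affine perturbation. For these, (2) holds simultaneously for all local minimizers up to an explicit factor, and $d$ can be replaced by the number of active constraints. No constraint qualification, differentiability or bound on a VC dimension is assumed. If the concave part is common to all scenarios, the sharper bound of Theorem 1 carries over as well.

Section 3 treats worst-case programs, where perturbing the cost suffices, and uses them to mark the limits of the theory. Section 4 bounds the risk of global minimizers from below under a non-accumulation condition. For relaxed programs with a common concave part and a perturbed cost, the upper and lower bounds then meet asymptotically. All proofs are in Sect. 5.

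## 2 A theory of the risk for local minimizers

**Assumption 1** (DC structure). The set $\mathcal X\subset\mathbb R^d$ is compact, convex and contained in $\{|x|\le R\}$, where $R>0$. Moreover,

$$c=g_0-h_0,\qquad f(\cdot,\delta)=g(\cdot,\delta)-h(\cdot,\delta).$$

The functions $g_0$ and $g(\cdot,\delta)$ are convex and continuous on $\mathcal X$. The functions $h_0$ and $h(\cdot,\delta)$ are convex and $G$-Lipschitz on $\mathbb R^d$. The subgradients of each of the latter span a subspace of dimension at most $r\le d$, which may depend on $\delta$.

The choice $r=d$ is always allowed. We say that the concave part is *common* if $h$ does not depend on $\delta$. This can be arranged, with $G=LR$, whenever $c$ and all $f(\cdot,\delta)$ become convex on adding $L|x|^2/2$. In particular, it covers functions with uniformly Lipschitz gradients.

Scenario-dependent concave parts reach much further. DC functions are closed under maxima, minima, products and composition [14]. They therefore describe avoidance of uncertain obstacles, disjunctive constraints and networks with ReLU units. In such problems there is generally no single function whose addition makes all the constraints convex.

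For $\omega=(\theta,u,b)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, consider

$$\min_{x\in\mathcal X}\ c(x)-\theta\cdot x\quad\text{subject to: } f(x,\delta_i)\le u\cdot x+b,\quad i=1,\dots,N. \tag{3}$$

The risk refers to the constraint being enforced:

$$V_\omega(x)=\mathbb P\{f(x,\delta)>u\cdot x+b\}.$$

One $\omega$ is drawn for the whole program, independently of the scenarios. Its components are independent, with $\theta,u\sim\mathcal N(0,\sigma^2I)$ and $b\sim\mathcal N(0,\sigma^2R^2)$, where $\sigma>0$.

Let $a(x)$ be the number of constraints of (3) that are active at $x$. Define

$$k(x)=\min\{a(x),d\},\qquad K_k=\Big(1+\frac G\sigma\Big)^{r}\Big(1+\frac{kG}\sigma\Big)^{\min\{d,kr\}+1}.$$

**Theorem 2** (DC programs). *Under Assumption 1, for every $\mathbb P$, $0\le k\le N$ and $\epsilon\in(0,1)$,*

$$\mathbb E\,\#\{\text{local minimizers }x\text{ of (3)}:\ k(x)\le k,\ V_\omega(x)>\epsilon\}\le K_k\binom Nk(1-\epsilon)^{N-k}.$$

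*Proof.* See Sect. 5.2.

**Theorem 3** (common concave part). *Under Assumption 1 with a common concave part, for every $\mathbb P$ and every curve,*

$$\mathbb E\,\#\{\text{local minimizers }x\text{ of (3)}:\ V_\omega(x)>\epsilon(k(x))\}\le K_1\Gamma.$$

*Proof.* See Sect. 5.3.

Each expectation bounds the probability that at least one offending local minimizer exists. The guarantees are thus unaffected by how a local minimizer is found or chosen. For convex programs one takes $G=0$, so that $K_k=1$ and (2) is recovered.

The next consequence involves no randomization by the user. It says that the members of family (3) on which the scenario approach fails form a null set.

**Corollary 4** (almost every program generalizes). *Let Assumption 1 hold, except that the Lipschitz constant $G(\delta)$ of $h(\cdot,\delta)$ need only satisfy $\mathbb E\ln(1+G(\delta))<\infty$. Let $\overline V_N$ be the supremum of $V_\omega$ over the local minimizers of (3), or $0$ if there are none. For Lebesgue-almost every $\omega$, $\overline V_N\to0$ with probability 1. If $G(\delta)$ is bounded, then also $\limsup_N N\overline V_N/\ln N\le d+1$.*

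*Proof.* See Sect. 5.4.

### 2.1 Using Theorems 2 and 3

*Before sampling.* We have $\ln\binom Nd\le d\ln(eN/d)\le \epsilon N/2+d\ln(2/\epsilon)$. By Theorem 2, all local minimizers therefore have risk at most $\epsilon$, with confidence $1-\beta$, if

$$N\ge 2d+\frac2\epsilon\Big[d\ln\frac2\epsilon+(2d+1)\ln\Big(1+\frac{dG}\sigma\Big)+\ln\frac1\beta\Big]. \tag{4}$$

With a common concave part, use Theorem 3 and $\sum_{j\le d}\binom Nj\epsilon^j(1-\epsilon)^{N-j}\le2^d(1-\epsilon/2)^N$. It then suffices that

$$N\ge\frac2\epsilon\Big[d+(2r+1)\ln\Big(1+\frac G\sigma\Big)+\ln\frac1\beta\Big]. \tag{5}$$

The perturbation changes the cost and the constraints by an amount of order $\sigma R\sqrt d$, while $N$ grows only like $\ln(1/\sigma)$.

*After sampling.* Apply Theorem 2 at level $\beta/N$ to each $k<N$. With confidence $1-\beta$, every local minimizer with $k=k(x)<N$ satisfies

$$V_\omega(x)\le\frac{\ln\binom Nk+\ln K_k+\ln(N/\beta)}{N-k}. \tag{6}$$

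Evaluating (6) requires counting active constraints, and no further optimization. Since $\min\{d,kr\}\le kr$, the bound remains informative when $d$ is much larger than $N$, provided $k$ and $r$ are small.

Two restrictions should be kept in mind. The confidence includes the draw of $\omega$, so nothing is asserted for a prescribed value such as $\omega=0$. Also, the results cover exact local minimizers, and not other stationary points.

### 2.2 A comparison with earlier results

Known a priori bounds for non-convex programs rely on additional structure. This may be a finite VC dimension [1], a finite union of convex programs [18], a restriction to a convex inner set [13], or additive uncertainty [10]. Assumption 1 allows infinite VC dimension and arbitrary dependence on $\delta$. The theory in [7] accommodates any solver, but it needs a sub-list on which the solver reproduces its output, and it gives no a priori bound on the length of that sub-list.

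Margin methods [15, 16] enforce a tightened constraint and certify a looser one. For Lipschitz constraints they cover all feasible points, with sample sizes comparable to (5). They remain the simpler tool when a margin is acceptable. The present results concern the risk of the very constraint that was enforced, and they place no Lipschitz bound on the convex parts.

Several ingredients of our proofs are borrowed. Linearizing the concave part is the basic step of DC programming [20]. The use of Helly's theorem and the enumeration of sub-lists come from [4, 9]. Linear perturbations are classical in genericity theory [22], and averaging over perturbations is the viewpoint of smoothed analysis [21]. A change of variables in a random linear term also underlies objective perturbation in differential privacy [8]. The new step is to combine these tools so as to count candidate minimizers under nonsmooth constraints that admit no common convexification.

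## 3 Worst-case scenario optimization

Consider, for $N\ge1$,

$$\min_{x\in\mathcal X}\ \max_{i=1,\dots,N}f(x,\delta_i)-\theta\cdot x. \tag{7}$$

Here the risk of $x$ is $\mathbb P\{f(x,\delta)>\max_if(x,\delta_i)\}$. We let $a(x)$ count the scenarios that attain the maximum, and put $k(x)=\min\{a(x),d+1\}$.

**Theorem 5** (worst-case programs). *Let $\mathcal X$ and $f$ satisfy Assumption 1, and let $\theta\sim\mathcal N(0,\sigma^2I)$ be independent of the scenarios. For $1\le k\le N$ and $\epsilon\in(0,1)$, the expected number of local minimizers of (7) with $k(x)\le k$ and risk above $\epsilon$ is at most*

$$(1+kG/\sigma)^{\min\{d,kr\}}\binom Nk(1-\epsilon)^{N-k}.$$

*If the concave part is common, then for every curve the expected number with risk above $\epsilon(k(x))$ is at most $(1+G/\sigma)^r\,\Gamma$.*

*Proof.* See Sect. 5.5.

The example in [12, Sect. 3.1] has this form, with $d=G=1$ and a scenario-dependent concave part.

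**Remark 1** (leaving the constraints untouched). Fix $\Lambda>0$ and apply Theorem 5 to

$$c+\Lambda f_+=[g_0+\Lambda\max\{g,h\}]-[h_0+\Lambda h].$$

At a point feasible for (1), the resulting risk equals $V(x)$. So if only the cost of (1) is perturbed and $N>d$, the first bound holds with $k=d+1$, $r=d$ and $(1+\Lambda)G$ in place of $G$. It covers all feasible local minimizers of the penalized objective, that is, all those for which the penalty $\Lambda$ is locally exact.

### 3.1 The limits of the theory

**Theorem 6** (necessity). *There are programs (7) with the following properties. In (a) and (b), $d=1$ and $q\in(0,1)$ is arbitrary. In (c) and (d), $\theta\sim\mathcal N(0,\sigma^2I)$.*

*(a) The functions $f(\cdot,\delta)$ are $C^2$ with $|f''|\le1$. For $\theta=0$, with probability 1, the global minimizers have risk $q$ for every $N$.*

*(b) For any given $\alpha\in(0,1)$, the derivatives $f'(\cdot,\delta)$ are $\alpha$-Hölder uniformly in $\delta$. For every $\theta\in[0,1]$, with probability 1, there is a local minimizer of risk $q$ for every $N$.*

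*(c) Suppose $(1-\epsilon)^N\big(G/(4\sigma\sqrt d)\big)^d>2$. Assumption 1 holds with a common concave part, and with probability above $1/2$ some local minimizer has risk above $\epsilon$.*

*(d) Fix $d$, $G\ge4\sigma d$ and $\eta>0$, and let $\epsilon$ be small enough. Assumption 1 holds with $r=1$. For each $N\le(1-\eta)(d/\epsilon)\ln(1/\epsilon)$, with probability above $1/2$ some local minimizer has risk above $\epsilon$.*

*Proof.* See Sect. 5.6.

Part (a) shows that exceptional programs exist, and part (c) that a term of order $d\ln(G/\sigma)/\epsilon$ is needed as $\sigma\to0$.

The other parts separate three regimes. Fix $d$, $G\ge4\sigma d$ and $\beta\le1/2$, and let $\epsilon\to0$. The sample size needed to certify all local minimizers of (7) is then as follows.

| Class of functions | Sample size |
|---|---|
| DC, common concave part | $O(1/\epsilon)$ |
| DC, scenario-dependent concave part | between $d-o(1)$ and $d+1+o(1)$ times $\epsilon^{-1}\ln(1/\epsilon)$ |
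| $\alpha$-Hölder gradient, any $\alpha<1$ | no finite size achieves high confidence |

### 3.2 An example

Let $\mathcal X=[0,1]$, let $\delta$ be uniform on $\{0,\frac1{m-1},\dots,1\}$, and let $f(x,\delta)=(\frac1{m-1}-|x-\delta|)_+$. Take $m=\lfloor N/(2\ln N)\rfloor$ and $\sigma=N^{-2}$.

With probability tending to 1, all grid points are observed and $|\theta|<1/(4m)$. Then $\max_if\ge1/(2(m-1))$ everywhere, whereas omitting a grid point lets the maximum drop to zero there. Hence $s^*\ge m$, and the certificate of [12] for the global minimizer is at least $m/N\sim1/(2\ln N)$. Theorem 5 certifies a risk of $O(\ln N/N)$ for all local minimizers.

## 4 Lower bounds and constraint relaxation

Besides (1), consider the relaxed program of [12, Sect. 4.1], with $\rho>0$:

$$\min_{x\in\mathcal X}\ c(x)+\rho\sum_{i=1}^Nf(x,\delta_i)_+. \tag{8}$$

In this section $a(x)=\#\{i:f(x,\delta_i)\ge0\}$.

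**Assumption 2** (non-accumulation). For every $x\in\mathcal X$, $\mathbb P\{f(x,\delta)=0\}=0$.

For convex programs this condition yields non-degeneracy, and it is used for that purpose in [11]. For non-convex programs it does not: the example in [12, Sect. 3.1] satisfies it and is degenerate. Lower bounds survive nonetheless, if $s^*$ is replaced by $a(x^*)$.

**Theorem 7** (lower bound). *Let $\mathcal X$ be any set and let Assumption 2 hold. Let $x^*$ be the global minimizer of (1), or of (8), selected by a fixed order of preference and assumed to exist for every sample. For any function $\underline\epsilon(\cdot)$ with $\underline\epsilon(0)=0$,*

$$\Pr\{V(x^*)<\underline\epsilon(a(x^*))\}\le\Pr\{U_{(k)}<\underline\epsilon(k)\text{ for some }k\ge1\}.$$

*In particular, $\Pr\{a(x^*)\ge k,\ V(x^*)<\epsilon\}\le\sum_{j\ge k}\binom Nj\epsilon^j(1-\epsilon)^{N-j}$.*

*Proof.* See Sect. 5.7.

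The last bound is attained by fully-supported convex programs in $k$ variables that satisfy Assumption 2, see [5]. On this side, non-convexity therefore costs nothing.

**Theorem 8** (relaxed programs). *Let Assumption 1 hold with a common concave part. Subtract $\theta\cdot x$ from the cost in (8), where $\theta\sim\mathcal N(0,\sigma^2I)$ is independent of the scenarios, and put $K=(1+(1+\rho N)G/\sigma)^d$. For every curve, the expected number of local minimizers with $V(x)>\epsilon(a(x))$ is at most $K\Gamma$.*

*If Assumption 2 also holds and $\beta\le1/2$, then with probability at least $1-2\beta$ the lexicographically first global minimizer satisfies*

$$-\sqrt{\frac{\ln(1/\beta)}{2N}}\ \le\ V(x^*)-\frac{a(x^*)}N\ \le\ \sqrt{\frac{\ln(K/\beta)}{2N}}. \tag{9}$$

*Proof.* See Sect. 5.8.

For fixed $\rho$, $G$ and $\sigma$ we have $\ln K=O(d\ln N)$. The two sides of (9) thus approach each other at a distribution-free rate, although the program may be degenerate.

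## 5 Proofs

We first reduce to polyhedral concave parts. In that case, linearizing them amounts to translating $\omega$ by one of finitely many vectors, and candidates can be counted using the translation invariance of Lebesgue measure. We abbreviate $f(\cdot,\delta_i)$, $g(\cdot,\delta_i)$ and $h(\cdot,\delta_i)$ to $f_i$, $g_i$ and $h_i$.

### 5.1 Two lemmas and a reduction

For a probability density $p$ on $\mathbb R^m$ and a set $T\subset\mathbb R^m$, write $p_T(y)=\sup_{t\in T}p(y-t)$.

**Lemma 1** (counting fixed points). *Let $\hat x$ map a measurable set $D\subseteq\mathbb R^m$ into $\mathcal X$, and let $\tau:\mathcal X\to T$ take finitely many values, both maps being measurable. For measurable $E\subseteq D$,*

$$\int\#\{x:\ \omega+\tau(x)\in E,\ x=\hat x(\omega+\tau(x))\}\,p(\omega)\,d\omega\le\int_Ep_T(y)\,dy.$$

*Proof.* Fix a value $t$ of $\tau$. The only point with $\tau(x)=t$ that can be counted is $\hat x(\omega+t)$. It is counted exactly when $\omega+t$ belongs to $E_t=\{y\in E:\tau(\hat x(y))=t\}$. The left-hand side therefore equals $\sum_t\int_{E_t}p(y-t)\,dy$, and the sets $E_t$ partition $E$. ∎

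If $p$ is a scalar Gaussian density with standard deviation $s$, and $T$ is an interval of length $2\lambda$, then

$$\int p_T=1+\frac{2\lambda}{s\sqrt{2\pi}}\le1+\frac\lambda s. \tag{10}$$

For independent coordinates and a box $T$, these factors multiply.

**Lemma 2** (persistence of local minimizers). *Let $F_n\to F$ and $\varphi_n\to\varphi$ uniformly on the compact set $\mathcal X$, all functions being continuous. For almost every $(\theta,u,b)$, each local minimizer of*

$$\min_{x\in\mathcal X}F(x)-\theta\cdot x\quad\text{subject to: }\varphi(x)\le u\cdot x+b$$

*is the limit of local minimizers $x_n$, defined for all large $n$, of the programs with $F_n,\varphi_n$. Without the constraint, the same holds for almost every $\theta$.*

*Proof.* For a closed ball $B$ with rational center and radius, let $v_B(\theta,u,b)$ be the optimal value over $\mathcal X\cap B$. It equals $+\infty$ in case of infeasibility.

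When finite, $v_B$ is concave in $\theta$, and $-x$ is a supergradient for each minimizer $x$. The minimizer is therefore unique for almost every $\theta$. As a function of $b$, $v_B$ is monotone, hence left-continuous outside a countable set. By Fubini's theorem, almost every $(\theta,u,b)$ has both properties for all $B$.

Fix such a parameter and a local minimizer $x$. Choose $B$ so that $x$ is interior to $B$ and optimal over $\mathcal X\cap B$. Let $\eta_n\to0$ bound both uniform errors. The optimal value of the $n$-th program over $\mathcal X\cap B$ is at most

$$v_B(\theta,u,b-\eta_n)+\eta_n\ \longrightarrow\ v_B(\theta,u,b).$$

For large $n$, that program thus has a minimizer $x_n$ over $\mathcal X\cap B$. Every limit point of $(x_n)$ is feasible for the original program and has cost at most $v_B(\theta,u,b)$, so it equals $x$. Eventually $x_n$ is interior to $B$, and is then a local minimizer. The unconstrained case uses only the uniqueness property. ∎

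*Reduction to polyhedral concave parts.* Let $z_1,z_2,\dots$ be dense in $\mathcal X$. Let $v_j(\delta)$ be the subgradient of least norm of $h(\cdot,\delta)$ at $z_j$. Replace $h$ by

$$h^n(x,\delta)=\max_{j\le n}\,[\,h(z_j,\delta)+v_j(\delta)\cdot(x-z_j)\,].$$

Treat $h_0$ in the same way, and add $|x|^2/n$ to $g_0$. These approximations converge uniformly on $\mathcal X$, because $0\le h-h^n\le2G\min_{j\le n}|x-z_j|$. A common concave part remains common.

Fix the sample and apply Lemma 2 with $\varphi=\max_if_i$. Let $x_n\to x$ be as in the lemma, and mark quantities of the $n$-th program by a superscript $n$.

A constraint that is inactive at $x$ is eventually inactive at $x_n$, so $k^n(x_n)\le k(x)$ for large $n$. A constraint $\delta$ that is violated at $x$ is eventually violated at $x_n$, so $\liminf V^n_\omega(x_n)\ge V_\omega(x)$ by Fatou's lemma.

Hence, if $x$ is counted in Theorem 2 or 3, then $x_n$ is counted for the $n$-th program for all large $n$. Distinct points have eventually distinct approximants. The counts therefore satisfy $Z\le\liminf Z^n$ almost surely, which gives $\mathbb EZ\le\liminf\mathbb EZ^n$.

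It remains to prove the two theorems for the approximations. Dropping the superscript, we may assume the following.

- The function $g_0$ is strictly convex.
- Each of $h_0$ and $h(\cdot,\delta)$ is a maximum of finitely many affine pieces.
- For each of these functions, the slopes of the pieces have norm at most $G$ and lie in a subspace of dimension at most $r$. The values of the pieces at the origin lie in an interval of length $2GR$.

The last claim follows from $h(0,\delta)-2GR\le h(z_j,\delta)-v_j(\delta)\cdot z_j\le h(0,\delta)$ for the original $h$.

For $x\in\mathcal X$ and $i=0,\dots,N$, let $\ell_{x,i}$ be the first piece of $h_i$ that attains the maximum at $x$. Thus $\ell_{x,i}\le h_i$, with equality at $x$.

### 5.2 Proof of Theorem 2

*Step 1: a few constraints determine the linearized solution.* Let $x$ be a local minimizer of (3). Consider the convex program

$$\min_{z\in\mathcal X}\ g_0(z)-\ell_{x,0}(z)-\theta\cdot z\quad\text{subject to: } g_i(z)-\ell_{x,i}(z)\le u\cdot z+b,\quad i=1,\dots,N. \tag{11}$$

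Its cost and constraint functions majorize those of (3), with equality at $x$. So $x$ is a local minimizer of (11), and hence its unique solution. By continuity and convexity, this remains true when the constraints inactive at $x$ are removed.

Consider the convex set of points of $\mathcal X$ whose cost in (11) is strictly lower than that of $x$. Together with the convex sets defined by the active constraints, it has empty intersection. By Helly's theorem, some $d+1$ or fewer of these sets have empty intersection. The first set must be among them, since $x$ belongs to all the others. Thus at most $k(x)$ constraints of (11) already have $x$ as their unique solution.

If $k(x)\le k$, add arbitrary indices to obtain a set $I$ with $|I|=k$ and the same property.

*Step 2: these constraints can be convexified together.* For any $I$ of size $k$, put

$$H_I=\sum_{j\in I}h_j,\qquad \ell_{x,I}=\sum_{j\in I}\ell_{x,j},\qquad \tau_I(x)=\big(\nabla\ell_{x,0},\ \nabla\ell_{x,I},\ \ell_{x,I}(0)\big).$$

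For $i\in I$, the function $f_i+H_I=g_i+\sum_{j\in I\setminus\{i\}}h_j$ is convex. For $y=(\theta',u',b')$, let $\hat x_I(y)$ be the unique solution, when the program is feasible, of

$$\min_{z\in\mathcal X}\ g_0(z)-\theta'\cdot z\quad\text{subject to: } f_i(z)+H_I(z)\le u'\cdot z+b',\quad i\in I. \tag{12}$$

Take $x$ and $I$ as in Step 1, and $y=\omega+\tau_I(x)$. The cost of (12) then equals that of (11) up to a constant. Its constraints read

$$g_i(z)-\ell_{x,i}(z)+\sum_{j\in I\setminus\{i\}}\big(h_j(z)-\ell_{x,j}(z)\big)\le u\cdot z+b,\quad i\in I.$$

The sum is nonnegative and vanishes at $z=x$. So these constraints are at least as tight as the corresponding ones in (11), and $x$ satisfies them. Consequently,

$$x=\hat x_I(\omega+\tau_I(x)). \tag{13}$$

*Step 3: there are few candidates.* Let $C_I$ be the finite set of all solutions of (13). It depends only on $\omega$ and $(\delta_i)_{i\in I}$. Condition on the latter. The three components of $\tau_I$ range, respectively, in:

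- a cube of side $2G$ and dimension at most $r$;
- a cube of side $2kG$ and dimension at most $\min\{d,kr\}$;
- an interval of length $2kGR$.

The laws of $\theta$ and $u$ are rotation invariant, so coordinates can be aligned with these cubes. Lemma 1 and (10) give $\mathbb E|C_I|\le K_k$.

*Step 4: the other scenarios test the candidates.* Condition on $\omega$ and $(\delta_i)_{i\in I}$. A point of $C_I$ with risk above $\epsilon$ satisfies the other $N-k$ constraints with probability at most $(1-\epsilon)^{N-k}$. Every local minimizer counted in the theorem is such a surviving point for some $I$. Summing over the $\binom Nk$ sets $I$ completes the proof. ∎

### 5.3 Proof of Theorem 3

Now $\ell_{x,i}=\ell_x$ for all $i\ge1$. Put $\tau(x)=(\nabla\ell_{x,0},\nabla\ell_x,\ell_x(0))$. Its range $T$ does not depend on the sample, and $\int p_T\le K_1$ by (10), where $p$ is the density of $\omega$.

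For fixed $y=(\theta',u',b')$, let $\hat x(y)$ solve

$$\min_{z\in\mathcal X}\ g_0(z)-\theta'\cdot z\quad\text{subject to: } g(z,\delta_i)\le u'\cdot z+b',\quad i=1,\dots,N. \tag{14}$$

If (14) is infeasible, assign it the value $+\infty$ and a fictitious decision that satisfies every scenario. Ranking sub-lists by optimal value shows that this rule is ordered. Let $E$ be the random set of those $y$ for which (14) is feasible and the risk of its solution exceeds $\epsilon(s^*)$. By Theorem 1, $\Pr\{y\in E\}\le\Gamma$ for each $y$.

Let $x$ be a local minimizer of (3), and $y=\omega+\tau(x)$. Program (14) then coincides with (11), up to a constant in the cost. So $x=\hat x(y)$, and $s^*\le k(x)$ by Step 1 above. Moreover, for every $\delta$,

$$g(x,\delta)-u'\cdot x-b'=f(x,\delta)-u\cdot x-b,$$

so the two risks agree. Hence $V_\omega(x)>\epsilon(k(x))$ implies $y\in E$.

Apply Lemma 1 for each sample, and then Fubini's theorem. The expected count is at most $\int p_T(y)\Pr\{y\in E\}\,dy\le K_1\Gamma$. ∎

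### 5.4 Proof of Corollary 4

Take $\sigma=1$. The law of $\omega$ is equivalent to Lebesgue measure, so it suffices to prove the claims almost surely in $\omega$ and the scenarios jointly.

For bounded $G(\delta)$, apply Theorem 2 with $k=d$ and $\epsilon=(d+1+\eta)\ln N/N$. The bound is $O(N^{-1-\eta})$. The Borel–Cantelli lemma gives the rate on letting $\eta\downarrow0$.

In general, fix $\epsilon\in(0,1)$ and $0<\eta<\epsilon/(2d+1)$. Let $D_N=\{\delta:G(\delta)\le e^{\eta N}\}$. The moment condition gives $\ln(1+G(\delta_i))/i\to0$ almost surely. Hence $\delta_1,\dots,\delta_N\in D_N$ for all large $N$.

For a given $N$, conditionally on $\delta_1,\dots,\delta_N\in D_N$, the scenarios are independent with law $\mathbb P(\cdot\,|D_N)$. By Theorem 2, the probability that some local minimizer has risk above $\epsilon$ under that law is $O(N^de^{((2d+1)\eta-\epsilon)N})$. This is summable. Passing back to $\mathbb P$ increases a risk by at most $1-\mathbb P(D_N)$, which tends to zero. Thus $\limsup\overline V_N\le\epsilon$ almost surely. ∎

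### 5.5 Proof of Theorem 5

Use the reduction of Sect. 5.1 with the unconstrained case of Lemma 2, now adding $|x|^2/n$ to $g(\cdot,\delta)$. Strict inequalities between $f(x,\delta)$ and $\max_if_i(x)$ persist along $x_n\to x$, so the same passage to the limit applies.

A local minimizer $x$ is the unique minimizer of the strictly convex function $\max_i(g_i-\ell_{x,i})(z)-\theta\cdot z$. This stays true if only the active indices are kept. Apply Helly's theorem to the sets on which the individual active terms are strictly below the optimal value. It shows that at most $k(x)$ active indices suffice. Enlarge them to a set $I$ of size $k$.

Let $\hat x_I(y)$ minimize $\max_{i\in I}(f_i+H_I)(z)-y\cdot z$ over $\mathcal X$. The majorization in Step 2 of Sect. 5.2 gives

$$x=\hat x_I(\theta+\nabla\ell_{x,I}).$$

By Lemma 1 and (10), this equation has at most $(1+kG/\sigma)^{\min\{d,kr\}}$ solutions in expectation. Since $I$ contains an active index, the threshold defining the risk is $\max_{i\in I}f_i(x)$. None of the other $N-k$ scenarios may exceed it. Step 4 now gives the first claim.

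For a common concave part, let $\hat x(y)$ minimize $\max_ig_i(z)-y\cdot z$, and let the decision consist of this point and its threshold. This rule is ordered by optimal value; the empty list has value $-\infty$ and satisfies no scenario. At $y=\theta+\nabla\ell_x$ the rule returns $x$, with the same risk and with $s^*\le k(x)$. The argument of Sect. 5.3 applies, with $\int p_T\le(1+G/\sigma)^r$. ∎

### 5.6 Proof of Theorem 6

Parts (a)–(c) share one construction. Let $w_j\ge0$ be functions with disjoint supports, called *wells*. Let $\delta=(\delta^{(j)})_j$ have independent Bernoulli$(q)$ entries, and set

$$f(x,\delta)=\phi(x)-\sum_j(1-\delta^{(j)})\,w_j(x).$$

Call well $j$ *open* if $\delta_i^{(j)}=0$ for all $i\le N$. Wells are open independently, each with probability $(1-q)^N$. We have $\max_if_i=\phi-\sum_{j\text{ open}}w_j$. Any point at which an open well is positive has risk $q$.

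*(a)* Take $\mathcal X=[0,1]$ and $\phi=0$. Let the wells be infinitely many $C^2$ bumps of strictly decreasing heights, with $|w_j''|\le1/j$. Almost surely, for every $N$ some well is open. For $\theta=0$, the global minimizers lie in the first open well.

*(b)* Let $\mathcal X=[0,1]$ and $\lambda=2^{-1/\alpha}<1/2$. Form the Cantor set that retains, at each stage, the two end intervals of relative length $\lambda$. Its Cantor function $C$ is $\alpha$-Hölder. The gaps of stage $n$ have length $(1-2\lambda)\lambda^{n-1}$, and the constant values of $C$ on them are the odd multiples of $2^{-n}$ in $[0,1]$.

Put $\phi(x)=\int_0^xC$. On each gap $J$ of stage $n$, with left endpoint $z$, place the well

$$w_J(x)=2^{-n}|J|\sin^2\big(\pi(x-z)/|J|\big).$$

Its derivative vanishes at the endpoints of $J$. It has Hölder constant at most $2\pi^22^{-n}|J|^{-\alpha}$, which does not depend on $n$. Hence $f'(\cdot,\delta)$ is $\alpha$-Hölder uniformly in $\delta$.

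Given $\theta\in[0,1]$, each stage $n$ has a gap on which $|C-\theta|\le2^{-n}$. Almost surely, for every $N$, one of these infinitely many wells is open. On that gap, the objective is lower at the midpoint than at both endpoints. So the gap contains a local minimizer in its interior, and that point has risk $q$.

*(c)* Let $\mathcal X$ be the unit ball, $\phi=0$ and $\lambda=2\sigma\sqrt d/G$. Choose a maximal set of points $z_j\in\mathcal X$ at mutual distances greater than $2\lambda$. By comparing volumes, it has $M\ge(2\lambda)^{-d}$ elements. Put

$$w_j(x)=\tfrac G2(\lambda-|x-z_j|)_+^2.$$

The function $\frac G2|x-z_j|^2-w_j(x)$ is a convex nondecreasing function of $|x-z_j|$. So $f+G|x|^2/2$ is locally convex, and therefore convex. Assumption 1 holds with $h$ a $G$-Lipschitz convex extension of $G|x|^2/2$ from $\mathcal X$.

Choose $q>\epsilon$ with $M(1-q)^N\ge2$. Some well is open with probability at least $1-e^{-2}$. Independently, $|\theta|<G\lambda$ with probability at least $3/4$, by Markov's inequality. The center of an open well is then a local minimizer, because $-w_j$ has slope $G\lambda$ there in every direction. Finally, $\frac34(1-e^{-2})>\frac12$.

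*(d)* Let $\mathcal X=[0,1]^d$ and $m=\lceil1/\epsilon\rceil-1$. Let $\delta=(j,t)$ be uniform on $\{1,\dots,d\}\times\{0,\frac1{m-1},\dots,1\}$, and set

$$f(x,\delta)=G\Big(\frac1{m-1}-|x_j-t|\Big)_+.$$

Assumption 1 holds with $h=G|x_j-t|$ and $r=1$.

For each $j$, the number of unobserved pairs $(j,t)$ has mean $m(1-\frac1{dm})^N\ge m^{\eta-o(1)}$. Its variance is at most its mean, by negative correlation. So every coordinate has an unobserved grid point, with probability tending to 1 as $\epsilon\to0$.

In that event, the zero set of $\max_if_i$ is a nonempty finite union of disjoint closed boxes, possibly degenerate. All coordinates of their vertices are unobserved grid points. Take one box $Q$, and a vertex $x$ that minimizes $-\theta\cdot z$ over $Q$.

If $z\in\mathcal X$ is near $x$ and at $\ell_\infty$-distance $s$ from $Q$, then

$$\max_if_i(z)\ge Gs,\qquad -\theta\cdot z\ge-\theta\cdot x-\|\theta\|_1s.$$

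So $x$ is a local minimizer whenever $\|\theta\|_1\le G$. This has probability at least $3/4$, by Markov's inequality. The risk of $x$ is $1/m>\epsilon$. ∎

### 5.7 Proof of Theorem 7

The next lemma uses the linear-algebra method of weak saturation. Closely related counting statements appear in [2, 19]. Write $[n]=\{1,\dots,n\}$.

**Lemma 3.** *Let $\Psi$ map $[n]^N$ into a totally ordered set. Suppose that each $w$ is the unique maximizer of $\Psi$ on a box $\prod_iC_i(w)$ containing it. Then there is a bijection $\pi$ of $[n]^N$ with $\pi(w)_i\ge|C_i(w)|$ for all $w$ and $i$.*

*Proof.* For nonempty $C\subseteq[n]$, put $\mu_C(t)=\prod_{t'\in C\setminus\{t\}}(t-t')^{-1}$ for $t\in C$, and $\mu_C(t)=0$ otherwise. These are the coefficients of a divided difference, so $\sum_t\mu_C(t)t^{j-1}=0$ for $1\le j<|C|$.

Consider the matrix $A_{w,w'}=\prod_i\mu_{C_i(w)}(w'_i)$. When its indices are sorted by $\Psi$, it is triangular with nonzero diagonal. Multiply it by the $N$-th tensor power of the Vandermonde matrix $(t^{j-1})_{t,j\in[n]}$. The product is invertible, and its $(w,v)$ entry vanishes unless $v_i\ge|C_i(w)|$ for all $i$. Any nonzero term of its determinant gives $\pi$. ∎

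Draw independent scenarios $\delta_{i,j}$, for $i\le N$ and $j\le n$. Each $w\in[n]^N$ selects the sample $(\delta_{i,w_i})_i$. Let $x_w$ be its solution, and let $A_w=\{i:f(x_w,\delta_{i,w_i})\ge0\}$.

Define $\Psi(w)$ as the triple formed by the optimal value, $x_w$ and $|A_w|$. Order triples lexicographically, with preferred points counted as smaller. Put

$$C_i(w)=\{w_i\}\cup\{j:f(x_w,\delta_{i,j})<0\}\quad\text{for }i\in A_w,$$

and $C_i(w)=\{w_i\}$ otherwise.

Any $w'\ne w$ in this box replaces some constraints that are active or violated at $x_w$ by strictly satisfied ones. So $x_w$ remains feasible, and its objective does not increase. There are three cases:

- the optimal value decreases;
- the value is unchanged and a more preferred point is selected;
- the value is unchanged, $x_{w'}=x_w$, and $|A_{w'}|<|A_w|$.

In each case $\Psi(w')<\Psi(w)$, so Lemma 3 applies.

Now choose $w$ uniformly, independently of the array. The selected sample has law $\mathbb P^N$. Since $\pi$ is a bijection for each array, the variables $U^n_i=1-\pi(w)_i/n$ are independent and uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}$. For $i\in A_w$ we have $U^n_i\le1-|C_i(w)|/n$.

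Given $w$ and the selected sample, the other entries of the array are still independent with law $\mathbb P$. By Chebyshev's inequality and Assumption 2,

$$1-|C_i(w)|/n-V(x_w)\to0$$

in probability, simultaneously for $i\in A_w$.

Thus, outside an event of probability $o(1)$, the inequality $V(x_w)<\underline\epsilon(k)$ with $k=|A_w|$ implies $U^n_{(k)}<\underline\epsilon(k)$. Letting $n\to\infty$ proves the first claim. For the second, with $k\ge1$, take $\underline\epsilon(j)=\epsilon$ for $j\ge k$ and $\underline\epsilon(j)=0$ otherwise. ∎

### 5.8 Proof of Theorem 8

The reduction of Sect. 5.1 applies with the unconstrained case of Lemma 2, since again $a^n(x_n)\le a(x)$ for large $n$.

Keep $N$ fixed. For $y\in\mathbb R^d$, consider the rule that assigns to a list $J$ the lexicographically first minimizer over $\mathcal X$ of

$$g_0(z)+\rho Nh(z)-y\cdot z+\rho\sum_{i\in J}f_i(z)_+. \tag{15}$$

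Rank sub-lists by optimal value, and then by the selected point. Adding scenarios cannot lower this rank. It leaves the rank unchanged exactly when the added penalties vanish at the current solution. So the rule is ordered.

For $|J|\le N$, the function (15) is strictly convex, because $(f_i)_++h=\max\{g_i,h\}$.

Let $x$ be a local minimizer of the perturbed program (8), and put $\tau(x)=\nabla\ell_{x,0}+\rho N\nabla\ell_x$. Take the full sample and $y=\theta+\tau(x)$. Up to a constant, (15) equals the perturbed objective plus

$$(h_0-\ell_{x,0})+\rho N(h-\ell_x).$$

This term is nonnegative and vanishes at $x$, so $x$ is the unique minimizer of (15). The terms with $f_i(x)<0$ vanish near $x$ and can be omitted, so $s^*\le a(x)$.

The range $T$ of $\tau$ does not depend on the sample, and $\int p_T\le K$ by (10). Theorem 1, Lemma 1 and Fubini's theorem give the bound $K\Gamma$, as in Sect. 5.3.

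For (9), we use Massart's inequality [17]. Each of $\max_{k<N}(U_{(k+1)}-k/N)$ and $\max_{k\ge1}(k/N-U_{(k)})$ exceeds $t$ with probability at most $e^{-2Nt^2}$, provided this number is at most $1/2$. The upper bound follows from the curve

$$\epsilon(k)=\min\Big\{1,\ \frac kN+\sqrt{\frac{\ln(K/\beta)}{2N}}\Big\}.$$

The lower bound follows from Theorem 7, applied conditionally on $\theta$, with $\underline\epsilon(k)=\big(k/N-\sqrt{\ln(1/\beta)/(2N)}\big)_+$. ∎
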